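# Recovering All Shortest-Path Distances from One Heat Kernel: A Sharp Diffusion-Time Threshold on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based positional encodings often stand in for shortest-path distance. On random $r$-regular graphs, this has been justified inside a tree-like window that contains a vanishing fraction of node pairs. We ask when the heat kernel ranks *all* pairs exactly in order of distance, and we find a sharp threshold. There is an explicit time $t_*$ of constant order such that, with high probability, the ranking is correct for every $t\le(1-\varepsilon)t_*$ and incorrect for every $t\ge(1+\varepsilon)t_*$. The threshold is periodic in $\log_{r-1}(n\log n)$. On cubic graphs it oscillates between about 1.58 and 1.75. Personalized PageRank has a matching threshold at damping factor $t_*/\log_{r-1}n$. The proof determines the extreme numbers of shortest and almost-shortest paths between distant nodes.

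## 1 Introduction

Graph neural networks commonly receive positional information as hop counts or as features derived from the Laplacian. Hop counts record the shortest route between two nodes, while diffusion sums over all routes. It is therefore unclear when one signal can replace the other.

The paper *Resolving Node Identifiability in Graph Neural Processes via Laplacian Spectral Encodings* (Anonymous) connects them through a monotone linkage. It shows that the heat kernel of the regular tree decreases strictly with distance. It then transfers the kernel to a random $r$-regular graph, with additive error $o(1)$, for prescribed pairs within distance $(\frac12-\epsilon_0)\log_{r-1}n$. A typical pair is twice as far apart. At that range the graph is no longer a tree, and a distant pair joined by many paths may exchange more heat than a closer pair joined by one.

We therefore ask: *for which diffusion times does the heat kernel of a random regular graph decrease with distance over all pairs of nodes, without exception?*

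The answer comes from a balance near the diameter. One extra step costs a factor of order $t/\log n$, while exceptional pairs have order $\log n$ shortest paths. The two effects meet at a constant time.

Our contributions are:

1. We determine the threshold $t_*$, including its leading constant. Below it, every distance in the graph is a monotone function of one kernel entry.
2. We prove failure at all larger times, including times beyond mixing, and we obtain the corresponding threshold for personalized PageRank.
3. We determine the extreme path counts among distant pairs. In particular, the largest number of shortest paths between two nodes is $\Theta(\log n)$.

## 2 Literature Review

### 2.1 Diffusion and Graph Distance

On a fixed graph, the heat kernel at distance $d$ has order $t^d$ as $t\to0$ (Keller et al., 2016), with a coefficient that counts shortest paths (Steinerberger, 2018). Crane et al. (2013) give the analogous statement for the resolvent, and Jing and Meister (2024) use resolvents with small gain to compute distances. These results imply that sufficiently small times preserve the distance order. They do not say whether the time must shrink as the graph grows. The linkage of Anonymous holds at fixed time, but it is local and approximate.

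### 2.2 Paths in Random Regular Graphs

Bollobás and Fernandez de la Vega (1982) found the diameter by the neighborhood exploration that we also use. Benjamini et al. (2011) found the limiting distribution of the number of shortest paths between two *random* nodes. Lubetzky and Sly (2010) counted longer paths to prove cutoff. We need path-count probabilities down to the scale $n^{-2}$, where nodes close to short cycles must also be considered. In arbitrary bounded-degree graphs, the number of shortest paths can be exponential in the distance (Benjamini and Tzalik, 2023; see also Yu and Zhu, 2026).

### 2.3 Hybrid Positional Encodings

Yan et al. (2026a, 2026b) study when anchor distances combined with spectral features identify nodes. Our question is whether one of these signals determines the other.

## 3 Preliminaries

### 3.1 Problem Setup and Notation

Fix $r\ge3$ and let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph with adjacency matrix $A$. Put $q=r-1$ and $L=\log_q n$. Unmarked logarithms are natural, and w.h.p. means with probability $1-o(1)$. Constants $c,C>0$ may depend on $r$ and on other fixed parameters.

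Write SPD for shortest-path distance. A symmetric matrix $K$ is **distance-ordered** if

$$\mathrm{SPD}(u,v)<\mathrm{SPD}(u',v')\ \Longrightarrow\ K(u,v)>K(u',v')$$

for all nodes $u,v,u',v'$. *Level $d$* is the set of pairs at distance $d\ge0$. It suffices to compare consecutive levels.

### 3.2 Kernels and Path Counts

With $L_{\rm sym}=I-A/r$ and $s=t/r$, the heat kernel and the personalized PageRank matrix are

$$K_t=e^{-tL_{\rm sym}}=e^{-t}e^{sA},\qquad \Pi_\alpha=(1-\alpha)(I-\alpha A/r)^{-1}.$$

Let $P_\ell(u,v)$ count the paths of length $\ell$ from $u$ to $v$, where a path has no repeated node. Let $N_\ell(u,v)$ count the non-backtracking walks. The natural scales for these counts are

$$\mu_\ell=rq^{\ell-1}/n,\qquad a_\ell=\mu_\ell/\log n .$$

### 3.3 The Critical Time

For $a>0$ and $x\ge0$, define

$$\Lambda(a,x)=\frac{qa}{q-1}-x+x\log\frac xa,\qquad J_\beta(a)=\{x\ge0:\Lambda(a,x)\le\beta\}.$$

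Informally, $n^{-\Lambda(a_{d+1},x)}$ is the probability that a pair has $O(1)$ paths of length at most $d$ and $x\log n$ paths of length $d+1$. The set $J_\beta(a)$ is a compact interval, possibly empty. Let $W_\beta(a)$ be its length, and set

$$W_*=\max_{\ell\in\mathbb Z}W_2(a_\ell),\qquad t_*=\frac{r}{W_*\log q}.\tag{1}$$

## 4 Theoretical Analysis

All proofs are in Appendix B. The external results they use are stated in Appendix A.

### 4.1 Regime and Technical Ingredients

**Lemma 1.** *$W_\beta(a)$ is jointly continuous, vanishes for $a\ge\beta(q-1)$, and tends to $0$ as $a\to0$. Moreover $10/(7\log q)\le W_*\le C$, so $c\le t_*\le0.7r$.*

**Lemma 2.** *W.h.p., $P_\ell(u,v)\le C\max(1,a_\ell)\log n$ for all $u\ne v$ and all $\ell$. For each $\varepsilon>0$ there is $a_{\min}>0$ such that, w.h.p., $P_\ell(u,v)\le\varepsilon\log n$ whenever $a_\ell\le a_{\min}$.*

**Proposition 3.** *Fix $\varepsilon\in(0,1)$, $a_{\min}>0$ and an integer $b\ge1$. Let $d=d(n)$ satisfy $a:=a_{d+1}\in[a_{\min},3q^2]$.*

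*(i) W.h.p., every pair at distance at least $d$ with $P_d\le b$ has $P_{d+1}/\log n\in J_{2+\varepsilon}(a)$.*

*(ii) Let $x=x(n)\in J_{2-\varepsilon}(a)$ and $b'\in\{0,1\}$. W.h.p., some pair at distance at least $d$ has $P_d=b'$ and $P_{d+1}=\lfloor x\log n\rfloor$.*

If $a\in(3q,3q^2]$, the interval in (i) is empty. So w.h.p. $G$ is connected, and every nonempty level $\ell$ has $a_\ell\le3q$.

**Lemma 4.** *W.h.p., uniformly over $0<s\le L^{1/3}$, over $d\ge L/10$ with $a_d\le3q$, and over pairs at distance at least $d$,*

$$\frac{K_t(u,v)}{e^{-t}s^d/d!}=(1+o(1))\Big(P_d(u,v)+\frac{s}{d+1}P_{d+1}(u,v)\Big)+o(1).\tag{2}$$

The last ingredient constrains every spectral filter, even one chosen after seeing the graph.

**Proposition 5.** *Fix $B>0$ and let $d=L-\sqrt L+O(1)$ be an integer. W.h.p., every distance-ordered matrix that commutes with $A$ satisfies*

$$M_d-M_{d+1}\ge B\,(M_{d+1}-M_{d+2}),$$

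*where $M_j$ is its largest entry on level $j$.*

### 4.2 Main Theoretical Results

**Theorem 6.** *Fix $r\ge3$ and $\varepsilon\in(0,1)$. W.h.p. both of the following hold.*

*(i) For every $0<t\le(1-\varepsilon)t_*$, the matrix $K_t$ is distance-ordered. Consecutive levels are separated by a factor of at least $1+c$, where $c=c(r,\varepsilon)>0$.*

*(ii) For every $t\ge(1+\varepsilon)t_*$, the matrix $K_t$ is not distance-ordered.*

**Theorem 7.** *Fix $r\ge3$ and $\varepsilon\in(0,1)$. W.h.p., $\Pi_\alpha$ is distance-ordered for every $0<\alpha\le(1-\varepsilon)t_*/L$, and for no $\alpha\in[(1+\varepsilon)t_*/L,\,1)$.*

**Remark 8.** The untruncated diffusion coordinates satisfy $\langle\Phi_t(u),\Phi_t(v)\rangle=K_{2t}(u,v)-1/n$. Thus $t_*/2$ is the threshold for reading all distances monotonically from their inner products.

**Remark 9.** By (1), $t_*$ has period one in $\log_q(n\log n)$. For $r=3$, numerical evaluation gives $W_*$ between about 2.47 and 2.74, and hence $t_*$ between about 1.58 and 1.75. Lemmas 1–2 and Proposition 3 also show that the maximum number of shortest paths is $\Theta(\log n)$ w.h.p.

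## Limitations

**Critical window.** We do not describe what happens at $t=(1+o(1))t_*$. The results are asymptotic, convergence may be slow, and we report no experiments.

**Precision.** Theorem 6(i) tolerates a small constant *relative* error. Distant entries are very small, so it gives no guarantee for coordinates truncated to a few eigenvectors.

**Node identification.** The results do not give constant-shot localization from hop counts. On a given graph, $k$ hop counts take at most $(\mathrm{diam}(G)+1)^k$ values, whatever encoder reads them.

## References

D. E. Amos. 1974. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 28.

Anonymous. Resolving node identifiability in graph neural processes via Laplacian spectral encodings. ACL submission.

I. Benjamini, C. Hoppen, E. Ofek, P. Prałat, and N. Wormald. 2011. Geodesics and almost geodesic cycles in random regular graphs. *J. Graph Theory*, 66.

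I. Benjamini and E. Tzalik. 2023. On the number of shortest paths in graphs. arXiv:2311.10014.

B. Bollobás and W. Fernandez de la Vega. 1982. The diameter of random regular graphs. *Combinatorica*, 2.

G. Chinta, J. Jorgenson, and A. Karlsson. 2013. Heat kernels on regular graphs and generalized Ihara zeta function formulas. arXiv:1302.4644.

K. Crane, C. Weischedel, and M. Wardetzky. 2013. Geodesics in heat. *ACM Trans. Graph.*, 32.

J. Huang, T. McKenzie, and H.-T. Yau. 2024. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.

Z. Jing and M. Meister. 2024. A fast algorithm for all-pairs-shortest-paths suitable for neural networks. *Neural Computation*.

M. Keller, D. Lenz, F. Münch, M. Schmidt, and A. Telcs. 2016. Note on short time behavior of semigroups associated to selfadjoint operators. *Bull. London Math. Soc.*, 48.

E. Lubetzky and A. Sly. 2010. Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.*, 153.

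S. Steinerberger. 2018. Varadhan asymptotics for the heat kernel on finite graphs. arXiv:1801.02183.

Z. Yan et al. 2026a. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.

Z. Yan et al. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.

J. Yu and J.-X. Zhu. 2026. The maximum number of shortest paths in graphs. arXiv:2609.02334.

## A Supplementary Background

### A.1 The pairing model

We compute probabilities in the pairing model, a uniform matching of $rn$ half-edges. It is simple with probability bounded away from zero, and it is then distributed as $\mathcal G_{n,r}$. Hence w.h.p. statements transfer to $\mathcal G_{n,r}$.

W.h.p., every ball of radius $\lfloor L/5\rfloor$ contains at most one cycle (Lubetzky and Sly, 2010, Lemma 2.1).

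### A.2 The heat kernel of the tree

Let $h(\ell)$ be the heat kernel of the $r$-regular tree at time $t$ and distance $\ell$. Lifting walks to the tree gives

$$K_t(u,v)=\sum_{\ell\ge0}N_\ell(u,v)h(\ell).\tag{3}$$

Put $z=2\sqrt q\,s$ and let $I_\nu=I_\nu(z)$ be the modified Bessel function. Proposition 3.1 of Chinta et al. (2013), rewritten using $I_{\nu-1}-I_{\nu+1}=2\nu I_\nu/z$, states that

$$h(\ell)=\frac{2e^{-t}}{z}\,q^{-\ell/2}\sum_{j\ge0}q^{-j}(\ell+2j+1)I_{\ell+2j+1}.$$

The sequence $I_\nu$ decreases, and the recurrence gives $\nu I_\nu\le zI_{\nu-1}/2$. Therefore, uniformly in $\ell$ and $t$,

$$h(\ell)\asymp e^{-t}q^{-\ell/2}(\ell+1)I_{\ell+1}/z,\qquad h(\ell+1)\le\frac{s}{\ell+1}h(\ell).\tag{4}$$

The ratio bounds of Amos (1974) give

$$Q_{\nu+1}\le\sqrt q\,\frac{I_{\nu+1}}{I_\nu}\le Q_\nu,\qquad Q_\nu:=\frac{2qs}{\nu+\sqrt{\nu^2+4qs^2}}.\tag{5}$$

The function $Q_\nu$ decreases in $\nu$ and equals $1$ at $\nu=(q-1)s$.

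### A.3 Spectral facts

Put $\varphi_0=1$. For $j\ge1$, the matrix $N_j$ equals $rq^{j-1}\varphi_j(A)$, where

$$\varphi_j(2\sqrt q\,x)=q^{-j/2}\big(qU_j(x)-U_{j-2}(x)\big)/r$$

and $U_j$ is the Chebyshev polynomial of the second kind, with $U_{-1}=0$. On the tree, the entry of $f(A)$ at distance $j$ is $\int f\varphi_j\,d\varrho$, where $\varrho$ is the Kesten–McKay law on $[-2\sqrt q,2\sqrt q]$.

Let $\mathcal I=\{\lambda:|\lambda|\le2\sqrt q+n^{-0.6}\}$. For $j\le L$, the usual Chebyshev bounds give

$$|\varphi_j|\le C(j+1)q^{-j/2},\qquad|\varphi_j'|\le C(j+1)^3q^{-j/2}\quad\text{on }\mathcal I.\tag{6}$$

Let $r=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. By Theorem 1.1 of Huang et al. (2024), w.h.p. each $\lambda_i$ with $i\ge2$ lies within $n^{-0.6}$ of the upper $i/n$-quantile of $\varrho$. On this event, every $g\in C^1(\mathcal I)$ satisfies

$$\Big|\frac1n\sum_{i\ge2}g(\lambda_i)-\int g\,d\varrho\Big|\le Cn^{-0.6}\big(\|g\|_\infty+\|g'\|_\infty\big).\tag{7}$$

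We use this result only for $t\ge rL/(r-2)$ and for $\alpha=1-o(1)$.

## B Proofs for Section 4

### B.1 The rate function

*Proof of Lemma 1.* Write $\Lambda(a,x)=a/(q-1)+aH(x/a)$, where $H(y)=y\log y-y+1$. The function $H$ is strictly convex and superlinear, with minimum $0$. So the length of $\{H\le\gamma\}$ is continuous in $\gamma$, zero for $\gamma\le0$, and $o(\gamma)$ as $\gamma\to\infty$. This proves everything except the lower bound on $W_*$.

Some $a_\ell$ lies in $[2(q-1)/q^2,\,2(q-1)/q]$, and $\Lambda(a,0)\le2$ on this interval. Put $x_0=10/(7\log q)<e$. By convexity in $a$, it suffices to check $\Lambda(a,x_0)\le2$ at the two endpoints.

At the right endpoint $a\ge1$, so $\Lambda=2+x_0(\log(x_0/a)-1)\le2$. At the left endpoint $a\ge1/q$, so

$$\Lambda\le2/q+10/7+x_0(\log x_0-1).$$

This is below $1.87$ for $q=2$, below $1.15$ for $q=3$, and below $1.93$ for $q\ge4$. ∎

### B.2 Exploration and uniform path bounds

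Fix $\delta\in(0,1/20)$ and put $R=\lfloor\delta L\rfloor$.

**Lemma 10.** *With probability $1-O(n^{-10})$, any two nodes are joined by at most $C_\delta$ paths of length at most $(1-\delta/2)L$.*

*Proof.* A graph of cycle rank $k$ has at most $2^k$ paths between two given nodes, because their edge sets lie in one coset of the cycle space.

Suppose two nodes are joined by more than $2^k$ short paths. Build their union from one path by adding *ears*, that is, subpaths that meet the current graph only at their two ends. Each ear raises the rank by one, so the graph contains a short path with $k$ successive short ears.

The expected number of choices is $O(n^2)$ for the first path and $O(L^2n^{-\delta/2})$ for each ear. Take $k=\lceil26/\delta\rceil$. ∎

**The exploration.** Fix between two and four roots, and a horizon $m\ge0.9L$ with $a_m\le3q^2$. The *depth* of a node is its distance from the set of roots. In round $j=0,\dots,\lfloor(m-1)/2\rfloor$, pair the free half-edges at depth $j$ one at a time. This exposes every path of length at most $m$ between roots.

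A step is a *collision* if the partner belongs to a node already discovered. Rounds $j<R$ are *early*, and the others are *late*. There are $O(q^{m/2})$ steps, each a collision with conditional probability $O(q^{m/2}/n)$. For the early rounds, the same bounds hold with $R$ in place of $m/2$. So the numbers $X_0$ and $X$ of early and late collisions satisfy

$$\Pr(X_0\ge k)=O_k(n^{-k(1-2\delta)}),\qquad\Pr(X\ge x)\le(C\mu_m/x)^x.\tag{8}$$

The second bound also holds given the early rounds.

Both ends of a late collision have depth at least $R$. It therefore splits any root-to-root path of length at most $m$ through it into two paths of length at most $m-R\le(1-\delta/2)L$. On the event of Lemma 10,

$$\text{each late collision lies on }O(1)\text{ such paths.}\tag{9}$$

*Proof of Lemma 2.* Take $\delta=1/30$ and roots $u,v$. At most $2^{X_0}$ exposed paths from $u$ to $v$ avoid all late collisions. Hence

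$$\sum_{\ell\le m}P_\ell(u,v)\le2^{X_0}+CX.$$

By (8), w.h.p. $X_0\le3$ for all pairs. If $m$ is maximal with $a_m\le1$, then $X\le C\log n$ except with probability $n^{-3}$. If $m$ is maximal with $a_m\le a_{\min}$, and $a_{\min}$ is small enough, then $CX\le\frac\varepsilon2\log n$ with the same exception. Take a union bound over pairs. For $\ell>m$, use $P_\ell\le rq^{\ell-m-1}\max P_m$. ∎

### B.3 Poisson estimates with small relative error

Condition on early rounds that leave the roots in different components, which we call *balls*. Their free half-edges are *boundary* half-edges. A ball that is a tree has $rq^R$ of them. Late steps that are not collisions extend the components, and each new half-edge descends from one boundary half-edge.

A late collision is *dirty* if, when it is created, it lies on an exposed path of length at most $m$ between two roots that contains another late collision. Otherwise it is *clean*. Its *length* is one plus the sum of the depths of its ends.

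Let $F,F'$ be sets of boundary half-edges at different roots, of sizes $\theta rq^R$ and $\theta'rq^R$. A clean collision of length $\ell\le m$ between their descendants has *type* $(F,F',\ell)$. The *mass* of this type is $\theta\theta'\mu_\ell$.

The *hazard* of a kind of step is the sum, over all steps, of its conditional probability given the past. Stop the exploration if $X$ reaches $\log^2n$. By (8), this has probability $O(n^{-10})$.

**Lemma 11.** *The hazard of dirty collisions is $O(L^4n^{-\delta})$. The hazard of a type is at most its mass plus $O(L^4n^{-\delta})$. Unless the exploration is stopped, it equals its mass up to this error.*

*Proof.* Each available partner is chosen with probability $(1+O(n^{-1/3}))/(rn)$. Each pair of half-edges is available at no more than one step.

Suppose that joining $x$ to $x'$ would be dirty. The witnessing path reaches an end $y$ of an earlier late collision after at least $R$ steps. Up to exchanging $x$ and $x'$, some root $v$ then satisfies

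$$\mathrm{dist}(y,x)+\mathrm{dist}(x',v)\le m-R$$

in the final exposed graph. There are $O(L^2)$ choices of $y$, and hence $O(L^3q^{m-R})$ such pairs $(x,x')$. Since $q^m=O(nL)$, the first claim follows.

At the start of round $j\ge R$, the set $F$ has $\theta rq^j-O(L^2q^{j-R})$ free descendants, and likewise for $F'$. Take one descendant of each. If neither takes part in a collision, the first to be processed has the second as an available partner, giving length $2j+1$. The second then has the $q$ children of the first as available partners, giving length $2j+2$, unless a collision has used one of them.

Collisions affect $O(L^2)$ descendants in the round. The two hazards are therefore $\theta\theta'rq^{2j}/n$ and $\theta\theta'rq^{2j+1}/n$, within the stated error. Discarding the dirty choices costs the same error. For $\ell\le2R$, the hazard is zero and the mass is $O(n^{-\delta})$. ∎

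Now take a fixed number of disjoint classes, each a disjoint union of $O(L)$ types. Let $\omega_i$ be their masses and $Y_i$ their counts, and let $D$ count dirty collisions. If the exploration is stopped, supply the missing hazards by artificial steps with probabilities at most $n^{-1/3}$. This alters the counts only with probability $O(n^{-10})$.

For complex $\zeta_0,\zeta_1,\dots$ of modulus at most $n^{o(1)}$, we claim that

$$\mathbf E\Big[\zeta_0^D\prod_{i\ge1}\zeta_i^{Y_i}\Big]=e^{\sum\omega_i(\zeta_i-1)}+O(n^{-\delta/3})\,e^{\sum\omega_i(|\zeta_i|-1)}.\tag{10}$$

Let $p_i$ be the conditional probability of class $i$ at a given step, with $i=0$ for dirty collisions. Dividing the running product in (10) by $\prod_{\rm steps}(1+\sum_{i\ge0}p_i(\zeta_i-1))$ gives a martingale of mean one. Every $p_i$ is at most $n^{-1/3}$. By Lemma 11, the final denominator always equals

$$(1+O(n^{-\delta/3}))\,e^{\sum\omega_i(\zeta_i-1)}.$$

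This proves (10) for nonnegative arguments. For complex arguments, the error is $O(n^{-\delta/3})$ times the expectation at $(|\zeta_i|)$, which proves the claim.

Suppose next that $\omega_i\ge n^{-o(1)}$, and let $y_i=O(\log n)$ be nonnegative integers. Put

$$\pi=\prod_ie^{-\omega_i}\omega_i^{y_i}/y_i!,\qquad\xi_i=\max(y_i,1)/\omega_i.$$

Stirling's formula gives $\prod_i\xi_i^{-y_i}e^{\omega_i(\xi_i-1)}\le L^C\pi$. Apply Cauchy's formula to (10) on the circles $|\zeta_i|=\xi_i$, with $\zeta_0=0$. This yields

$$\Pr(Y=y,\ D=0)=(1+o(1))\pi.\tag{11}$$

For a constant $C'$, let $\xi_0=\max_{i\ge1}\max(\xi_i,\xi_i^{-1})^{C'}=n^{o(1)}$. Subtracting (10) at $\zeta_0=0$ from (10) at $\zeta_0=\xi_0$ gives

$$\Pr(D\ge1,\ \|Y-y\|_1\le C'D)\le\mathbf E\Big[\mathbf 1_{D\ge1}\,\xi_0^D\prod_{i\ge1}\xi_i^{Y_i-y_i}\Big]=o(\pi).\tag{12}$$

We now pass from collisions to paths. Fix $j\ge1$. Describe a path from $u$ to $v$ by its length $\ell\le m$ and its first $j$ steps from each end, recording each step by its rank among the non-backtracking choices. Give each description the mass $\mu_\ell/(rq^{j-1})^2$. A *pattern* consists of a fixed number of disjoint sets of descriptions, with masses $\omega_i\ge n^{-o(1)}$ and prescribed path counts $y_i=O(\log n)$.

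**Lemma 12.** *If a pattern has $\pi\ge n^{-2+\varepsilon}$ for a fixed $\varepsilon>0$, then w.h.p. it is realized by a pair whose neighborhoods of radius $2j$ are trees. Also, w.h.p. level $\lfloor L\rfloor$ contains at least $cn^2$ pairs.*

*Proof.* Take $\delta<\varepsilon/7$. The balls are disjoint trees with probability $1-o(1)$. On that event, charge each root-to-root path of length at most $m$ to its last-created late collision.

A clean collision of length $\ell\le m$ between different components receives exactly one path. That path has length $\ell$ and follows the two trees. Other clean collisions receive none, and dirty ones receive $O(1)$ by (9). Thus the path counts differ from the $Y_i$ by $O(D)$. By (11) and (12),

$$\Pr(\text{the balls are disjoint trees and the pattern holds})=(1+o(1))\pi+O(n^{-10}).\tag{13}$$

For two different pairs, on three or four roots, the same argument gives (13) with $\pi^2$ in place of $\pi$.

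Fix disjoint node sets $U,U'$ of size $\lfloor n^{1-3\delta}\rfloor$. Let $Z$ count the pairs in $U\times U'$ that satisfy the event in (13) and have no other node of $U\cup U'$ within distance $2R$. By symmetry of the remaining labels, the last condition has conditional probability $1-O(n^{-\delta})$. Hence $\mathbf EZ\sim n^{2-6\delta}\pi\to\infty$.

If two pairs are both counted, the balls of their distinct roots are disjoint trees. Therefore $\mathbf EZ^2\le\mathbf EZ+(1+o(1))(\mathbf EZ)^2$, and $Z>0$ w.h.p.

For the last claim, prescribe one path of length $\lfloor L\rfloor$ and none shorter. Then $\pi\ge c$. By (13) and its two-pair version, the covariance for disjoint pairs is $o(1)$. Chebyshev's inequality finishes the proof. ∎

### B.4 The range of path counts

*Proof of Proposition 3.* For (ii), use the three classes of lengths $<d$, $d$ and $d+1$. Since $\sum_{\ell=1}^d\mu_\ell=a\log n/(q-1)+o(1)$, Stirling's formula gives $\pi=n^{-\Lambda(a,x)+o(1)}$. Apply Lemma 12.

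For (i), explore from the pair with $m=d+1$ and $\delta<\min(\varepsilon/8,\,a_{\min}/(9q))$. The balls of a pair at distance at least $d$ are disjoint. We may assume that each is simple and has at most one cycle. By (8), exactly $\chi\in\{0,1,2\}$ of them contain a cycle with probability $O(n^{-\chi(1-2\delta)})$.

**Weights.** Weight each boundary half-edge by the number of shortest paths from its node to the root. Let $\theta_irq^R$ be the number with weight $i$. A tree has $(\theta_1,\theta_2)=(1,0)$.

A cycle arises when two half-edges at some depth $j\ge1$ are paired with each other or lead to the same new node. Put $\kappa=2/(rq^j)\le2/(rq)\le1/3$. In both cases all weights are 1 or 2, and

$$\theta_1=1-\kappa,\qquad0\le\theta_2\le\kappa/2.\tag{14}$$

Weight a clean collision between the two components by the product of its ancestors' weights. Let $Y$ count those of length at most $d$, and let $S$ be the total weight of those of length $d+1$. The pairs in question have $Y\le b$.

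Charge paths as in Lemma 12. A clean collision receives at most four paths. None is shorter than the collision's length, and the number with exactly that length is its weight. Lemma 11 gives $\Pr(D\ge k)\le n^{-k\delta/2}$, so $D=O(1)$ except with probability $O(n^{-10})$. It follows that $P_{d+1}=S+O(1)$.

**Two cycles.** Apply (10) with argument $1/\log n$ for $Y$ and $\zeta_0=1$. By (14),

$$\Pr(Y\le b)\le n^{-4a/(9(q-1))+o(1)}.$$

The expected number of pairs with $\chi=2$ is $O(n^{4\delta})$. By the choice of $\delta$, w.h.p. none of them has $Y\le b$.

**At most one cycle.** In the same way, for $0\le\zeta\le n^{o(1)}$,

$$\mathbf E[\zeta^S;\,Y\le b]\le n^{a\Gamma(\zeta)+o(1)},\qquad\Gamma(\zeta)=\theta_1(\zeta-1)+\theta_2(\zeta^2-1)-\frac{\theta_1+\theta_2}{q-1}.$$

Here $(\theta_1,\theta_2)$ belongs to the ball with the cycle, if there is one. Write $\Gamma_0$ for the tree case, and put $w=\zeta-1$. Under (14),

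$$\begin{aligned}\tfrac12\Gamma_0(\zeta^2)-\Gamma(\zeta)&=(\tfrac12-\theta_2)w^2+(1-\theta_1-2\theta_2)w+\frac{\theta_1+\theta_2-\frac12}{q-1}\\&\ge\frac{w^2}3-\kappa|w|+\frac1{6(q-1)}\ \ge\ \frac1{6(q-1)}-\frac3{r^2q^2}\ \ge\ 0.\end{aligned}$$

So a cycle can at most halve the exponent. Let $k\le2\log^2n+2$ and $x=k/\log n$. Use Markov's inequality with $\zeta=x/a$ if $\chi=0$, and with $\zeta=\sqrt{x/a}$ if $\chi=1$. Given the balls,

$$\Pr(S=k,\ Y\le b)\le n^{-\Lambda(a,x)/(1+\chi)+o(1)}.$$

Sum over pairs and over those $k$ with $\Lambda(a,x)>2+\varepsilon/2$. The total is at most $n^{-\varepsilon/2+o(1)}+n^{2\delta-\varepsilon/4+o(1)}=o(1)$. Thus w.h.p. $S/\log n\in J_{2+\varepsilon/2}(a)$ for all the pairs in question. Since $P_{d+1}=S+O(1)$, uniform continuity of $\Lambda$ on compact sets gives (i). ∎

### B.5 Path expansion and the commutation constraint

*Proof of Lemma 4.* In $e^{sA}$, a walk of length $\ell$ has weight $s^\ell/\ell!$. Loop erasure encodes each walk as a path, of length $p$ say, with a closed walk inserted at each of its $p+1$ nodes. At each node there are at most $r^j$ closed walks of length $j$, and none of length 1.

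The walks belonging to one path therefore have total weight $s^p/p!$ times a factor between $1$ and

$$\Big(1+\sum_{j\ge2}(rs/p)^j\Big)^{p+1}=1+O(s^2/p)=1+o(1).$$

By Lemma 2, $P_{d+j}\le Cq^j\log n$. After normalization, the paths longer than $d+1$ contribute at most $C\log n\sum_{j\ge2}(qs/d)^j=O(s^2/L)=o(1)$. ∎

*Proof of Proposition 5.* Choose $j$ with $B':=rq^{j-1}\ge B+1$. Prescribe the following pattern for a pair $(w,v)$:

- For each of the $B'$ possible final segments of length $j$, exactly one path of length $d$ starts along the first half-edge of $w$ and ends with that segment.
- There is no other path of length at most $d+2j+1$.

All masses have order $q^{-\sqrt L}$, so $\pi=n^{-o(1)}$, and Lemma 12 provides such a pair. Choose $u$ at distance $j$ from $w$, through a different half-edge of $w$.

Every node $v'$ at distance $j$ from $v$ lies on a prescribed path. Hence $\mathrm{SPD}(u,v')\le j+(d-j)=d$.

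One node at distance $j$ from $u$ is $w$, and $\mathrm{SPD}(w,v)=d$. We claim that each other such node $u'$ has $\mathrm{SPD}(u',v)\ge d+2$. A path from $u'$ to $v$ through $w$ has at least this length, since $\mathrm{SPD}(u',w)\ge2$. A shorter path avoiding $w$ could be appended to the tree path from $w$ to $u'$. Erasing loops would give a path from $w$ to $v$ of length at most $d+2j+1$ with a forbidden first edge.

A matrix $K$ that commutes with $A$ also commutes with $N_j$. If $K$ is distance-ordered, then

$$B'M_{d+1}<(KN_j)(u,v)=(N_jK)(u,v)\le M_d+(B'-1)M_{d+2}.$$

Rearranging proves the claim. ∎

### B.6 An obstruction for slowly decaying kernels

Let $f$ be positive and increasing on $[-r,r]$. Set

$$K^\circ=f(A)-\frac{f(r)}n\mathbf 1\mathbf 1^\top,\qquad\bar K_j=\frac1n\sum_{i\ge2}f(\lambda_i)\varphi_j(\lambda_i).$$

Then $\bar K_j$ is the average of $K^\circ$ over the endpoints of all non-backtracking walks of length $j$.

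**Lemma 13.** *Fix $C_1\ge1$. W.h.p., $f(A)$ is not distance-ordered for any such $f$ that satisfies*

$$\begin{aligned}&0<q^j\bar K_j\le e^{L^{1/4}}q^d\bar K_d&&(0\le j\le d\le L-1),\\&\bar K_{d-1}\le C_1\bar K_d,\quad\bar K_{d+k}\le C_1q^{-k/2}\bar K_d&&(L/2\le d\le d+k\le L-1).\end{aligned}\tag{15}$$

*Proof.* Suppose that $K^\circ$ is distance-ordered, with level maxima $M_j$. The ends of a walk of length $j-1$ are at distance less than $j$, so $M_j\le\bar K_{j-1}$ for $j\ge1$.

For the diagonal, use $f(\lambda)\le\lambda f(\lambda)+(r+1)f(1)$. This gives

$$M_0\le rM_1+(r+1)f(1)\le C\bar K_0,$$

because a positive proportion of the eigenvalues exceed 1.

Let $d=L-\sqrt L+O(1)$. Let $p_j$ be the proportion of non-backtracking walks of length $d$ whose ends are at distance $j$. Expose one uniformly chosen such walk. It fails to be a path with probability $O(L^2/n)$. If it is a path with ends at distance $j<d$, it has an ear of length at most $j$, which has probability $O(L^2q^j/n)$. By Markov's inequality, w.h.p. $p_j\le L^4q^j/n$ for all $j<d$.

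Together with (15), this gives

$$\bar K_d\le\sum_{j\le d}p_jM_j\le p_dM_d+CL^5e^{L^{1/4}}q^{-\sqrt L}\bar K_d.$$

The last term is $o(\bar K_d)$. Hence $\frac12\bar K_d\le M_d\le C_1\bar K_d$. This holds simultaneously for any bounded set of such $d$, on an event that does not depend on $f$.

Now put $d=\lfloor L-\sqrt L\rfloor$ and fix $k$ with $C_1^2q^{-k/2}\le\frac14$. Then $M_d-M_{d+k}\ge\bar K_d/4$. Summing Proposition 5 over $k$ consecutive levels gives

$$C_1^2\bar K_d\ge M_{d-1}-M_{d+k-1}\ge B(M_d-M_{d+k})\ge B\bar K_d/4.$$

This is a contradiction for $B>4C_1^2$. ∎

### B.7 Proof of the main threshold theorem

Put $\sigma=s\log q$, so that $t/t_*=\sigma W_*$.

*Proof of Theorem 6(i).* By Lemma 1, $s\le0.7$. We compare nonempty levels $d$ and $d+1$.

**Levels $d<L/10$.** In a graph with at most one cycle, a non-backtracking walk is determined by its ends, its length and its direction around the cycle. So $N_\ell\le2$ for $\ell\le L/5$. By (4), the longer walks contribute at most

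$$h(d)\sum_{\ell>L/5}r^\ell/(\ell-d)!=o(h(d))$$

to (3). Entries on level $d$ are at least $h(d)$. For $d\ge1$, entries on level $d+1$ are at most

$$h(d)\Big(2\sum_{j\ge1}\frac{s^j}{(j+1)!}+o(1)\Big)<0.9\,h(d).$$

For $d=0$, adjacent nodes have $N_1=1$. They have $(N_2,N_3)=(1,0)$ if their edge lies on a triangle, and $N_2=0$ otherwise. In both cases their entry is at most

$$h(0)\Big(s+\frac{s^2}2+2\sum_{j\ge4}\frac{s^j}{j!}+o(1)\Big)<0.97\,h(0).$$

**Levels $d\ge L/10$ with $a_{d+1}\le a_{\min}$.** Choose $a_{\min}$ in Lemma 2 so that $sP_{d+1}/(d+1)\le\frac12$. The quantity (2) is then at least $1$ on level $d$ and at most $\frac12+o(1)$ on level $d+1$.

**Remaining levels.** There are boundedly many, and each has $d\sim L$ and $a_{d+1}\in[a_{\min},3q]$. By Lemma 1, we can fix $\varepsilon'>0$ so that $J_{2+\varepsilon'}(a_{d+1})=[x_-,x_+]$ has length at most $(1+\varepsilon)W_*$. Apply Proposition 3(i) with a constant $b\ge\sigma x_++1$.

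On level $d+1$, the quantity (2) is at most $\sigma x_++o(1)$. On level $d$, it is at least $\min(b,\,1+\sigma x_-)-o(1)$. Since $\sigma(x_+-x_-)\le1-\varepsilon^2$ and $\sigma x_+$ is bounded, the levels are separated by a factor $1+c$. ∎

*Proof of Theorem 6(ii).* We cover all times by three ranges. In each range, the graph events we use do not depend on $t$.

**Range 1: $t\ge(1+\varepsilon)t_*$ and $s\le L^{1/3}$.** Choose $d$ with $W_2(a_{d+1})=W_*$. By Lemma 1, $a_{d+1}\in[c,2q]$. For a small fixed $\varepsilon'$, the interval $J_{2-\varepsilon'}(a_{d+1})=[x_-,x_+]$ has length at least $W_*/(1+\varepsilon/2)$.

Proposition 3(ii) gives a pair on level $d$ for which (2) is at most $(1+o(1))(1+\sigma x_-)$. It also gives a pair on level $d+1$ for which (2) equals $(1+o(1))\sigma x_+$. We have $\sigma(x_+-x_-)-1\ge c\sigma$, while the errors are $o(\sigma)$. So the more distant pair has the larger entry.

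**Range 2: $L^{1/3}\le s\le L/(q-1)$.** Put $d=\lfloor L\rfloor$. By Lemma 12, some pair on level $d+1$ has $\lfloor L^{0.9}\rfloor$ shortest paths, since this pattern has $\pi=n^{-o(1)}$. By (3)–(5), its entry is at least

$$\lfloor L^{0.9}\rfloor h(d+1)\ge cL^{-0.1}s\,h(d).\tag{16}$$

Level $d$ has at least $cn^2$ pairs, and their entries sum to at most $n\sum_{\ell\ge d}rq^{\ell-1}h(\ell)$. One of these entries is therefore at most

$$C\sum_{i\ge0}q^ih(d+i).\tag{17}$$

Since $d+1\ge(q-1)s$, we have $Q_{d+1+k}\le(1+k/(2qs))^{-1}$. By (4) and (5),

$$\frac{q^ih(d+i)}{h(d)}\le C\Big(1+\frac id\Big)\prod_{k<i}\Big(1+\frac k{2qs}\Big)^{-1}\le C\Big(1+\frac id\Big)e^{-ci/\sqrt s}.$$

So (17) is $O(\sqrt s\,h(d))$. This is smaller than (16), because $L^{-0.1}\sqrt s\ge L^{1/15}\to\infty$.

**Range 3: $s\ge L/(q-1)$.** By Lemma 13, it suffices to verify (15) for $f(\lambda)=e^{-t+s\lambda}$, with $C_1$ independent of $s$.

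Suppose first that $s\le L^4$. We have $Q_\nu\ge1$ for $\nu\le L$, so $q^{\nu/2}I_\nu$ is nondecreasing in that range, while $I_\nu$ decreases. By (4), it follows that $q^jh(j)\le Cq^dh(d)$ and $h(d+k)\le Cq^{-k/2}h(d)$ for the indices in (15).

Also $I_1\ge ce^z/\sqrt z$, so for $j\le L-1$,

$$h(j)\ge n^{-1/2}L^{-C}q^{-j/2}e^{z-t}.$$

By (6) and (7),

$$|\bar K_j-h(j)|\le n^{-0.6}L^Cq^{-j/2}e^{z-t}.$$

Thus $\bar K_j=(1+o(1))h(j)$ uniformly, and (15) holds.

Suppose now that $s\ge L^4$. The eigenvalues below $2\sqrt q-L^{-5/2}$ have total $f$-weight at most $ne^{-L^{3/2}/2}f(\lambda_2)$, which is negligible. Applying (6) to the other nontrivial eigenvalues gives, uniformly for $j\le L$,

$$\bar K_j=(1+o(1))\bar K_0\,\varphi_j(2\sqrt q)=(1+o(1))\bar K_0\,q^{-j/2}\Big(1+\frac{(r-2)j}r\Big).$$

Again (15) holds. ∎

### B.8 Personalized PageRank

*Proof of Theorem 7.* Identity (3) holds for $\Pi_\alpha$ with the tree kernel $h(\ell)=h(0)\rho^\ell$. Here $h(0)\asymp1-\alpha$, and $\rho\in(0,1/q)$ solves $\rho/(1+q\rho^2)=\alpha/r$. Put $s=\alpha L/r$.

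**The case $s\le L^{1/3}$.** A walk of length $p$ now has weight $(1-\alpha)(s/L)^p$. The loop factor in the proof of Lemma 4 becomes $(1+O(\alpha^2))^{p+1}$. It is $1+o(1)$ for $p\le d+1$ and at most $2^{p-d}$ for larger $p$. For the same levels and pairs as in that lemma,

$$\frac{\Pi_\alpha(u,v)}{(1-\alpha)(s/L)^d}=(1+o(1))\Big(P_d+\frac sLP_{d+1}\Big)+o(1).$$

The arguments for Range 1 and for levels $d\ge L/10$ apply with this formula in place of (2).

For $d<L/10$ and $\alpha$ below the threshold, we have $\rho=O(1/L)$. Entries on level $d+1$ are then at most

$$h(d)\Big(\frac{2\rho}{1-\rho}+\sum_{\ell>L/5}r^\ell\rho^{\ell/2}\Big)=o(h(d)),$$

while entries on level $d$ are at least $h(d)$.

**The case $s\ge L^{1/3}$ and $1-q\rho\ge L^{-0.8}$.** Argue as in Range 2. Some entry on level $d+1$ is at least $\lfloor L^{0.9}\rfloor\rho h(d)$. By (17), some entry on level $d$ is at most $Ch(d)/(1-q\rho)$. Since $\rho\ge\alpha/r\ge L^{-2/3}$, we have $\rho(1-q\rho)\ge cL^{-0.8}$, and the order fails.

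**The case $1-q\rho<L^{-0.8}$.** Take $f(\lambda)=(1-\alpha)/(1-\alpha\lambda/r)$. On $\mathcal I$, both $f$ and $f'$ are $O(1-\alpha)$. For $j\le L$ we have $e^{-2L^{0.2}}\le(q\rho)^j\le1$. So (6) and (7) give $\bar K_j=(1+o(1))h(0)\rho^j$ uniformly. This sequence satisfies (15), and Lemma 13 completes the proof. ∎
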